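# Approximating maximum k-section for fixed k in nearly linear time, without the Lasserre hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a new semidefinite programming bound for maximum $k$-section on $n$ vertices with nonnegative weights. It is the largest value of at most $10^{4/\varepsilon}$ programs with matrices of order at most $kn+1$, and it is attained by a solution whose covariance matrix has spectral norm at most $\varepsilon n$. The best known rounding procedures need such *uncorrelated* solutions, which have so far been obtained from the Lasserre hierarchy. For fixed $k$ and $\delta>0$ we then give a randomized algorithm that uses $O(|E|+n\log^3 n)$ arithmetic operations and comes within $\delta$ of the worst-case integrality ratio of uncorrelated solutions. By the rounding theorem of Austrin, Benabbas and Georgiou, its ratio for maximum bisection is at least $0.8776-\delta$. Under the exponential time hypothesis, uncorrelated solutions as good as the optimum cannot be found in time $2^{o(1/\varepsilon)}n^{O(1)}$ for $k=3$.

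**Keywords** Maximum bisection · Maximum section · Semidefinite programming · Lasserre hierarchy · Nearly linear time

**Mathematics Subject Classification** 90C22 · 90C27 · 68W25

## 1 Introduction

Consider a graph on $n=km$ vertices with edge set $E$ and nonnegative edge weights. A $k$-section divides the vertices into $k$ parts of size $m$, and its weight is the total weight of the edges between different parts. Finding a heaviest $k$-section is NP-hard, already for *maximum bisection* ($k=2$).

The classical semidefinite programming (SDP) relaxations are due to Poljak and Rendl [22] and to Karisch and Rendl [20]. They have a matrix variable of order $n$. Relaxations of this size led to approximation ratios for maximum bisection between $0.651$ and $0.703$ [13,14,18,27], and to a ratio slightly above $1-1/k$ for general $k$ [2]. De Klerk, Pasechnik, Sotirov and Dobre [11] strengthened the classical bounds by fixing a vertex in a relaxation of the quadratic assignment problem. They showed that this large relaxation can be replaced by a small one of the same value.

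Much better ratios are known today, but they come from very large relaxations. Raghavendra and Tan [24] solve a high level of the Lasserre hierarchy and condition the solution until most pairs of vertices are almost uncorrelated. Rounding then gives nearly equal parts, and the ratio is $0.85$. Austrin, Benabbas and Georgiou [5] raised it to $0.8776$, and Katzelnick et al. [21] reached $0.795$ for $k=3$ by the same two-stage method. In their original form these algorithms take time $n^{\mathrm{poly}(1/\delta)}$ to come within $\delta$ of their ratio. Brakensiek et al. [8] recently remarked that the hierarchy appears to be needed for ratios of this quality.

We show that small relaxations suffice here too.

- **A new bound (Theorems 2 and 3).** Add one linear matrix inequality to the basic relaxation, saying that the solution is concentrated around a given centre. The dual solutions generate a list of at most $10^{4/\varepsilon}$ centres, whatever $n$ and $k$ are. The best of the resulting values is an upper bound on the optimum, and it is attained by a solution with covariance norm at most $\varepsilon n$.
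- **A nearly linear time algorithm (Theorem 5).** Fix $k$ and $\delta>0$, and let $\alpha$ be the worst-case integrality ratio of uncorrelated solutions. A randomized algorithm achieves the ratio $\alpha-\delta$ in $O(|E|+n\log^3 n)$ operations. For maximum bisection $\alpha\ge0.8776$. The theorem holds for every fixed binary constraint satisfaction problem with parts of equal size.

The number $0.8776$ is that of [5], whose computer-assisted rounding theorem we cite. Our contribution is to remove the hierarchy and to reduce the running time. The constants hidden in the running time are very large.

The closest earlier result is due to Guruswami and Sinop [17]. They compute, in time $2^{O(r)}n^{O(1)}$, the part of a level $r$ Lasserre solution that a local rounding algorithm reads. Their method uses the ellipsoid algorithm on the lifted variables. Moreover, the standard analysis of conditioning [7,24] needs $r$ of order $1/\varepsilon^2$ to guarantee covariance norm $\varepsilon n$. Without cardinality constraints, nearly linear time algorithms are due to Arora and Kale [4] and Steurer [25].

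We borrow several ideas. Moving a centre along the dual solution of an eigenvalue problem is a technique from robust mean estimation [9,10]. Enumeration in a space of small dimension appears in [3], and the reduction of covariance along linear forms in [6,12]. Our last step adapts the variable folding of Raghavendra and Steurer [23].

### 1.1 Outline

Section 2 recalls the relaxations and the rounding theorem, and shows that fixing vertices is not enough. Section 3 develops the branching method for arbitrary convex relaxations, and Sect. 4 derives the new bound. Section 5 shows how to round solutions that are only approximately feasible. Section 6 computes such solutions in nearly linear time.

### 1.2 Notation

We write $\mathbb S^N$ for the symmetric matrices of order $N$, $e$ for the all-ones vector, and $I$ and $J$ for the identity and all-ones matrices. The trace inner product is $\langle A,B\rangle$. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. The matrix $|A|$ has entries $|A_{pq}|$, and $\|A\|_1$ is their sum. Positive parts $(\cdot)_+$ are taken entrywise.

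A vector $x\in\mathbb R^{kn}$ has blocks $x^i\in\mathbb R^k$, one for each vertex, and $X\in\mathbb S^{kn}$ has $k\times k$ blocks $X^{ij}$. In running times, an arithmetic operation, square root, comparison or random draw counts as one step.

## 2 Known SDP relaxations and their rounding

Let $W$ be the weight matrix. The Karisch–Rendl bound is

$$\max\left\{\tfrac12\langle W,J-\bar X\rangle \;:\; \operatorname{diag}(\bar X)=e,\ \bar Xe=me,\ \bar X\succeq0,\ \bar X\ge0\right\}.\tag{1}$$

It costs nothing to treat a more general problem. Fix a finite set $\mathcal F$ of nonzero $k\times k$ matrices with entries in $[0,1]$. An *instance* is a list $E$ of ordered pairs $ij$ of distinct vertices, with repetitions allowed. Each pair carries a weight $w_{ij}\ge0$ and a matrix $F_{ij}\in\mathcal F$. It earns $w_{ij}(F_{ij})_{ab}$ if $i$ lies in part $a$ and $j$ in part $b$. Let $\mathrm{OPT}$ be the largest total earned by a $k$-section. Maximum $k$-section is the case $\mathcal F=\{J-I\}$.

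We use the following basic relaxation in assignment variables (cf. [26]):

$$\begin{array}{ll}\max&\operatorname{val}(x,X):=\sum_{ij\in E}w_{ij}\langle F_{ij},X^{ij}\rangle\\[2pt]
\text{s.t.}&X^{ii}=\operatorname{Diag}(x^i),\quad e^Tx^i=1\qquad(i=1,\dots,n)\\
&\sum_i x^i=me,\qquad X^{ij}\ge0\quad(ij\in E),\qquad X\succeq xx^T.\end{array}\tag{2}$$

A $k$-section with incidence vector $z$ gives the feasible point $(z,zz^T)$, and $\|z\|^2=n$.

The last constraint says that $x^i_a=\langle v_0,v_{ia}\rangle$ and $X^{ij}_{ab}=\langle v_{ia},v_{jb}\rangle$ for some vectors $v_{ia}$ and a unit vector $v_0$. The first line of constraints then gives $\sum_av_{ia}=v_0$. Hence, for an edge $ij$, the block $X^{ij}$ is a probability distribution with marginals $x^i$ and $x^j$.

### 2.1 Uncorrelated solutions

**Definition 1** A feasible point of (2) is *$\varepsilon$-uncorrelated* if its covariance matrix $X-xx^T$ has spectral norm at most $\varepsilon n$. Put

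$$\alpha_\varepsilon:=\inf\frac{\mathrm{OPT}}{\operatorname{val}(x,X)},\qquad \alpha:=\lim_{\varepsilon\downarrow0}\alpha_\varepsilon .$$

The infimum is over all instances with $n\ge1/\varepsilon$ and all their $\varepsilon$-uncorrelated points of positive value.

The limit exists by monotonicity, is at most $1$, and depends only on $\mathcal F$. No rounding procedure that relies only on feasibility and small covariance can guarantee more than $\alpha$ times the SDP value.

We will twice need to add a little independent noise to each vertex.

**Lemma 1** *Let $(x,X)$ satisfy the first line of constraints in (2), and let $C:=X-xx^T\succeq0$. For $\sigma\in[0,1]$ and a probability vector $t\in\mathbb R^k$, define*

$$\tilde x^i=(1-\sigma)x^i+\sigma t,\qquad \tilde X^{ii}=\operatorname{Diag}(\tilde x^i),\qquad \tilde X^{ij}=\tilde x^i(\tilde x^j)^T+(1-\sigma)^2C^{ij}\quad(i\ne j).$$

*Then $0\preceq\tilde X-\tilde x\tilde x^T\preceq C+I$, and $\tilde X^{ij}\ge(1-\sigma)^2X^{ij}+\sigma^2tt^T$ for $i\neq j$.*

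*Proof* Each $x^i$ is a probability vector. On probability vectors the map $S(p)=\operatorname{Diag}(p)-pp^T$ is concave in the semidefinite order, and $0\preceq S(p)\preceq I$. The matrix $\tilde X-\tilde x\tilde x^T-(1-\sigma)^2C$ is block diagonal with blocks $S(\tilde x^i)-(1-\sigma)^2S(x^i)$. It therefore lies between $0$ and $I$. The entrywise inequality follows by expanding $\tilde x^i(\tilde x^j)^T$. □

For maximum bisection put $u_0=v_0$ and $u_i=v_{i1}-v_{i2}$. These are unit vectors, the objective becomes $\frac12\sum w_{ij}(1-\langle u_i,u_j\rangle)$, and the constraints become

$$\sum_{i=1}^n\langle u_0,u_i\rangle=0,\qquad |\langle u_0,u_i\pm u_j\rangle|\le1\pm\langle u_i,u_j\rangle\quad(ij\in E).\tag{3}$$

**Theorem 1** (Austrin, Benabbas and Georgiou [5]; see also [8, §1.1]) *There is a function $h$ with $h(t)\to0$ as $t\to0$ for which the following holds. Let unit vectors $u_0,\dots,u_n$ satisfy (3), with $u_i\ne\pm u_0$ for $i\ge1$. Let $\bar u_i$ be the normalized projection of $u_i$ onto $u_0^\perp$, and suppose that $n^{-2}\sum_{i,j}|\langle\bar u_i,\bar u_j\rangle|\le t$. Then some bisection has weight at least*

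$$0.8776\cdot\tfrac12\sum_{ij\in E}w_{ij}(1-\langle u_i,u_j\rangle)-h(t)\sum_{ij\in E}w_{ij}.$$

**Corollary 1** *For maximum bisection, $\alpha\ge0.8776$.*

*Proof* Take an $\varepsilon$-uncorrelated point with $n\ge1/\varepsilon$. The projections of the $u_i$ onto $u_0^\perp$ have a Gram matrix of norm at most $2\varepsilon n$ and trace at most $n$. Its squared Frobenius norm is thus at most $2\varepsilon n^2$, so its entries have mean absolute value at most $\sqrt{2\varepsilon}$.

Apply Lemma 1 with $t=e/2$ and $\sigma=\varepsilon^{1/4}$. The point remains feasible and keeps at least a fraction $(1-\sigma)^2$ of its value. Every projection now has squared length at least $\sigma$. The average in Theorem 1 is therefore at most $1/n+\sqrt{2\varepsilon}/\sigma$, which tends to zero with $\varepsilon$. Since $\sum w_{ij}\le2\,\mathrm{OPT}$, the result follows. □

In the other direction, the examples of [8] show that $\alpha\le0.87853$ for maximum bisection.

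### 2.2 Fixing vertices

One may try to reach the ratio of Corollary 1 by fixing more vertices, that is, by imposing $u_i=\pm u_0$. This fails even when a constant fraction of the vertices is fixed. The example is of a kind pointed out by Guruswami et al. [15].

**Proposition 1** *For every $\delta\in(0,1)$ there are $\kappa>0$ and infinitely many unweighted graphs with the following properties. Every bisection cuts at most $(5/6+\delta)|E|$ edges. After any $\kappa n$ or fewer vertices are fixed, in any way, the relaxation still has value at least $(1-\delta)|E|$. This remains true if one adds $\sum_{i\geq1}u_i=0$ and the inequalities (3) for all pairs.*

*Proof* Take three disjoint copies of $K_{a,Ma}$, where $a$ is even and $M\ge1/\delta$ is an integer. Encode a bisection by signs, and let $p_l$ and $q_l$ be the mean signs on the small and the large side of copy $l$. Balance gives $|q_1+q_2+q_3|\le3/M$, and hence $\sum_l|q_l|\le2+3/M$. The fraction of edges cut is

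$$\tfrac12-\tfrac16\sum_lp_lq_l\le\tfrac56+\tfrac1{2M}.$$

Now suppose that $t\le\delta a/4$ vertices are fixed. Fix more, until each of the six sides has $t$ vertices at $u_0$ and $t$ at $-u_0$. Choose unit vectors $g_1,g_2,g_3\perp u_0$ with sum zero. In copy $l$, give the free vertices of the large side the vector $g_l$, and those of the small side $-g_l$. All constraints hold, and the value is at least $(1-2t/a)^2|E|\ge(1-\delta)|E|$. So $\kappa=\delta/(12(M+1))$ will do. □

## 3 Branching on a centre

This section does not depend on the structure of (2). Let $K\subset\mathbb R^N\times\mathbb S^N$ be a compact convex set of pairs $(x,X)$ with $X\succeq xx^T$, and let $f$ be a linear function. Fix $\rho>0$ and $\varepsilon\in(0,1]$, and put $\lambda=\varepsilon\rho$.

For a *centre* $c\in\mathbb R^N$ define

$$Q_c(x,X):=X-xc^T-cx^T+cc^T=(X-xx^T)+(x-c)(x-c)^T.$$

This matrix is affine in $(x,X)$ and dominates the covariance matrix. Consider the convex program

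$$p(c):=\max\{f(x,X)\;:\;(x,X)\in K,\ Q_c(x,X)\preceq\lambda I\},\tag{4}$$

with $p(c)=-\infty$ if it is infeasible. In general it cuts off the best point of the form $(z,zz^T)$, so it is not a relaxation. But whenever its value is too small, its dual carries information about $z$.

**Lemma 2** *For every $c$ there is a matrix $Z_c\succeq0$ of trace one such that*

$$\langle Z_c,Q_c(x,X)\rangle\ge\lambda\quad\text{for all }(x,X)\in K\text{ with }f(x,X)>p(c).\tag{5}$$

*Proof* The matrices $Q_c(x,X)$ occurring in (5) form a convex set, which we may assume to be nonempty. By the definition of $p(c)$ it misses the open convex set $\{Q:Q\prec\lambda I\}$. Hence there is $Z\ne0$ such that $\langle Z,\cdot\rangle$ is at least $\sup_{Q\prec\lambda I}\langle Z,Q\rangle$ on the first set. The supremum is finite only if $Z\succeq0$, and then it equals $\lambda\operatorname{trace}Z$. Divide by the trace. □

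Any nonzero Lagrange multiplier of the matrix inequality in (4), scaled to trace one, can serve as $Z_c$. By *solving* (4) we mean finding $Z_c$, together with an optimal point if there is one.

Let $y_1,\dots,y_N$ be orthonormal eigenvectors of $Z_c$, with eigenvalues $\zeta_1\ge\dots\ge\zeta_N$. For an integer $s\ge1$, a *step of cost $s$* from $c$ leads to a centre

$$c'=c+\frac{\sqrt\lambda}{2}\sum_{i=1}^{\min(s,N)}a_iy_i,\qquad a_i\in\mathbb Z,\quad\sum_ia_i^2=s.$$

A cheap step may use only the first few eigenvectors. For this reason the number of steps does not depend on $N$.

**Lemma 3** *There are at most $5^s$ steps of cost $s$ from $c$. If $(z,zz^T)\in K$ and $f(z,zz^T)>p(c)$, then some step, of some cost $s\ge1$, satisfies*

$$\|z-c'\|^2\le\|z-c\|^2-\lambda s/4.$$

*Proof* The number of $a\in\mathbb Z^s$ with $\|a\|^2=s$ is at most

$$\sum_{a\in\mathbb Z^s}\exp(s-\|a\|^2)=\Big(\sum_{j\in\mathbb Z}\exp(1-j^2)\Big)^s\le5^s.$$

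For the second statement put $g_i=\langle y_i,z-c\rangle$. By (5), $\sum_i\zeta_ig_i^2\ge\lambda$. With $\zeta_{N+1}=0$, the numbers $r(\zeta_r-\zeta_{r+1})$ are nonnegative and sum to one, and

$$\sum_i\zeta_ig_i^2=\sum_{r=1}^Nr(\zeta_r-\zeta_{r+1})\cdot\frac1r\sum_{i\le r}g_i^2 .$$

So $\sum_{i\le r}g_i^2\ge\lambda r$ for some $r\ge1$.

Let $h=\sqrt\lambda/2$. For $i\le r$ let $a_i$ be $g_i/h$ rounded towards zero, and let $a_i=0$ for $i>r$. Put $s=\sum a_i^2$. For $i\le r$ we have $g_i^2\le h^2(|a_i|+1)^2\le2h^2(a_i^2+1)$. Summing gives $\lambda r\le\frac\lambda2(s+r)$, that is, $s\ge r$. Thus $a$ defines a step of cost $s$.

Finally, $a_ig_i\ge ha_i^2$ implies $(g_i-ha_i)^2\le g_i^2-h^2a_i^2$. Sum this over $i$. □

Now build a tree with the root $c=0$. At each node solve (4), and take every step that keeps the total cost from the root at most $4/\varepsilon$. Let $B$ be the largest value of $p(c)$ in the tree.

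**Theorem 2** *The tree has at most $10^{4/\varepsilon}$ nodes, and*

$$B\ge f(z,zz^T)\quad\text{for every }(z,zz^T)\in K\text{ with }\|z\|^2\le\rho.$$

*If $B$ is finite, it is attained at a point $(x,X)\in K$ with $X-xx^T\preceq\varepsilon\rho I$.*

*Proof* A total cost $j\ge1$ can be written as an ordered sum of positive integers in $2^{j-1}$ ways. By Lemma 3, at most $2^{j-1}5^j$ nodes have total cost $j$. Summing over $j\le4/\varepsilon$ and adding the root gives the first claim.

Suppose that $f(z,zz^T)>B$. Consider the nodes $c$ whose total cost $j$ satisfies

$$\|z-c\|^2\le\rho-\lambda j/4.$$

The root is one of them. Take one with $j$ maximal. Lemma 3 provides a step of cost $s\geq1$ with $0\le\|z-c'\|^2\le\rho-\lambda(j+s)/4$. Hence $j+s\le4/\varepsilon$, so $c'$ is a node of the tree. This contradicts the choice of $j$.

The last claim holds because $X-xx^T\preceq Q_c(x,X)$. □

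## 4 The new bound for max k-section

Apply Theorem 2 to the feasible set of (2), with $f=\operatorname{val}$ and $\rho=n$. Call the resulting value $B_\varepsilon$. Each program in the tree is (2) with one further linear matrix inequality of order $kn$.

**Theorem 3** *For every instance and every $\varepsilon\in(0,1]$, the value $B_\varepsilon$ is obtained by solving at most $10^{4/\varepsilon}$ semidefinite programs with matrices of order at most $kn+1$. It satisfies $B_\varepsilon\geq\mathrm{OPT}$ and is attained at an $\varepsilon$-uncorrelated point. Moreover:*

1. *If $n\ge1/\varepsilon$, then $\mathrm{OPT}\ge\alpha_\varepsilon B_\varepsilon$. For maximum bisection, $\alpha_\varepsilon\ge0.8776-o(1)$ as $\varepsilon\to0$.*
2. *For maximum $k$-section, let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $-W$. If $\varepsilon=1/(kr)$ for an integer $1\le r\le n$, then*

$$B_\varepsilon-\mathrm{OPT}\le\frac n{2r}\sum_{i=1}^r(\mu_i)_+ .$$

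*Proof* Only item 2 does not follow at once from Theorem 2, Definition 1 and Corollary 1. Let $(x,X)$ attain $B_\varepsilon$. Put $C=X-xx^T$ and $\bar C=(\operatorname{trace}C^{ij})_{i,j}$. The matrix $\bar C$ is a sum of $k$ principal submatrices of $C$. So $0\preceq\bar C\preceq(n/r)I$ and $\operatorname{trace}\bar C\le n$. Therefore

$$\operatorname{val}(x,X)-\operatorname{val}(x,xx^T)=\tfrac12\langle-W,\bar C\rangle\le\frac n{2r}\sum_{i\le r}(\mu_i)_+ .$$

It remains to see that $\operatorname{val}(x,xx^T)\le\mathrm{OPT}$. This is the pipage argument of [1]. If $x$ is fractional, its fractional entries contain a cycle in the bipartite graph of vertices and parts. Shift the entries alternately up and down along this cycle. In each part that is affected, two entries move in opposite directions, so $\sum w_{ij}(1-\langle x^i,x^j\rangle)$ is convex in the shift. One more entry can thus be made integral without loss. □

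Further valid constraints may be included in $K$ without affecting the theorem. For maximum $k$-section, if we add $X\ge0$ and $\sum_jX^{ij}=mx^ie^T$, then $(\operatorname{trace}X^{ij})_{i,j}$ is feasible for (1) with the same value. The new bound then dominates the Karisch–Rendl bound. Item 2 is an analogue of the eigenvalue estimates for the Lasserre hierarchy in [7,16].

The order of the exponent $4/\varepsilon$ cannot be improved, in the following sense.

**Proposition 2** *Assume the exponential time hypothesis, and consider maximum 3-section on unweighted graphs. No algorithm finds, for given $\varepsilon$, an $\varepsilon$-uncorrelated point of value at least $\mathrm{OPT}-1/2$ in time $2^{o(1/\varepsilon)}n^{O(1)}$.*

*Proof* Take three disjoint copies of a graph $H$, and put $\varepsilon=1/(30n)$. If $H$ is 3-colourable, then $\mathrm{OPT}=|E|$. The diagonal of the covariance matrix gives $1-\|x^i\|^2\le1/10$. So every $x^i$ has an entry of at least $9/10$, and we colour $i$ accordingly. If an edge $ij$ had both ends of colour $a$, then $X^{ij}_{aa}\ge4/5$, and the value would be at most $|E|-4/5$. The algorithm would therefore decide 3-colourability in time $2^{o(n)}$, which contradicts the hypothesis [19]. □

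## 5 Approximately feasible solutions

In nearly linear time we will satisfy the constraints of (2) only on average. We now show that this is enough. From here on $k$ and $\mathcal F$ are fixed, the weights sum to one, and $\theta\in[0,1]$ is a target value.

### 5.1 The defect

Let $d_i$ be the total weight of the edges at $i$, and put $\pi_i=d_i/4+1/(2n)$. Then $\sum_i\pi_i=1$. Index a matrix $Y\in\mathbb S^{kn+1}$ by $0$ and the pairs $ia$, and write its entries as

$$Y_{00},\qquad Y_{0,ia}=\sqrt{\pi_i}\,x^i_a,\qquad Y_{ia,jb}=\sqrt{\pi_i\pi_j}\,X^{ij}_{ab}.$$

Put $\Delta_i=\|X^{ii}-\operatorname{Diag}(x^i)\|_1+|e^Tx^i-1|$. The *defect* of $Y$ is the convex function

$$D(Y)=|Y_{00}-1|+\sum_i\pi_i\Delta_i+\sum_{ij\in E}w_{ij}\|(-X^{ij})_+\|_1+\Big\|\frac1n\sum_ix^i-\frac ek\Big\|_1+\big(\theta-\operatorname{val}(x,X)\big)_+ .$$

Let $G$ be the nonnegative symmetric matrix, with $O(n+|E|)$ nonzero entries, for which

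$$\langle G,|Y|\rangle=|Y_{00}|+\sum_i\pi_i\big(\|x^i\|_1+\|X^{ii}\|_1\big)+\sum_{ij\in E}w_{ij}\|X^{ij}\|_1 .$$

**Lemma 4** *We have $\|G\|\le5k$. At every $Y$, the subgradient $M$ of $D$ that is formed term by term satisfies $|M|\le4G$. Hence $\|M\|\le L:=20k$, and $D$ is $L$-Lipschitz in the nuclear norm.*

*Proof* Let $z\ge0$ be a unit vector and put $s_i=\sum_az_{ia}$, so that $\sum s_i^2\le k$. Since $d_i\le4\pi_i$,

$$z^TGz=z_0^2+z_0\sum_i\sqrt{\pi_i}s_i+\sum_is_i^2+\sum_{ij\in E}\frac{w_{ij}s_is_j}{\sqrt{\pi_i\pi_j}}\le1+\sqrt k+k+2k\le5k.$$

The inequality $|M|\le4G$ is read off from the definition of $D$, using $1/n\le2\pi_i$. □

**Definition 2** Vectors $v_0,v_{ia}$ form an *$\eta$-solution*, where $0<\eta<1$, if both of the following hold:

- the Gram matrix $Y$ of $v_0$ and the vectors $\sqrt{\pi_i}v_{ia}$ has $D(Y)\le\eta$;
- the Gram matrix $C$ of the projections of the $v_{ia}$ onto $v_0^\perp$ has $\|C\|\le\eta n$.

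Write $v_i$ for the tuple $(v_{i1},\dots,v_{ik})$. Then $\|v_i\|^2=\operatorname{trace}X^{ii}\le1+\Delta_i$, so an $\eta$-solution has $\operatorname{trace}Y\le3$.

Suppose that we rescale $v_0$ by a positive factor and move the other vectors, with

$$\|v_0-v_0'\|^2+\sum_i\pi_i\|v_i-v_i'\|^2\le\tau^2\le1.$$

Then $\|Y-Y'\|_*=O(\tau)$. By Lemma 4 and $\pi_i\ge1/(2n)$,

$$D(Y')\le D(Y)+O(\tau),\qquad\|C'\|^{1/2}\le\|C\|^{1/2}+\tau\sqrt{2n}.\tag{6}$$

### 5.2 Rounding

**Lemma 5** *For every $\delta>0$ there is $\eta>0$ such that every instance with $n\ge1/\eta$ that has an $\eta$-solution satisfies $\mathrm{OPT}\ge\alpha\theta-\delta$.*

*Proof* Take any sequence of instances, targets and $\eta$-solutions with $\eta\to0$ and $n\ge1/\eta$. It suffices to show that $\mathrm{OPT}\ge\alpha\theta-o(1)$. By (6) we may assume that $\|v_0\|=1$.

Call a tuple $v_i$ *exact* if $\Delta_i=0$. We claim that for every $\tau>0$ there is a constant $A_\tau$ such that every tuple is within squared distance $\tau+A_\tau\Delta_i$ of an exact one. Work in a space of dimension $k+1$ that contains $v_0$ and the tuple. The tuples with $\Delta_i\le1$ form a compact set. So there is $t_0\in(0,1]$ such that $\Delta_i\le t_0$ forces squared distance at most $\tau$. If $\Delta_i>t_0$, the exact tuple $(v_0,0,\dots,0)$ is within squared distance $4+2\Delta_i\le6\Delta_i/t_0$. This proves the claim.

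Replace each tuple by a nearest exact one. By the claim and (6), we still have $D=o(1)$ and $\|C\|=o(n)$. The pair $(x,X)$ now satisfies the hypotheses of Lemma 1.

Fix $\sigma\in(0,1)$. Let $\bar x=\frac1n\sum_ix^i$, and define $t$ by $(1-\sigma)\bar x+\sigma t=e/k$. Since $\bar x\to e/k$, the vector $t$ is eventually a probability vector with entries at least $1/(2k)$. Delete the edges for which $X^{ij}$ has an entry below $-\sigma^2/(4k^2)$. They have total weight $o(1)$, and all entries of $X$ lie in $[-1,1]$. So the value is still at least $\theta-o(1)$.

Lemma 1 now yields a feasible point of (2) for the remaining instance. Its covariance has norm at most $o(n)+1=o(n)$, and its value is at least $(1-\sigma)^2\theta-o(1)$. Deleting edges does not increase the optimum. Hence $\mathrm{OPT}\ge\alpha(1-\sigma)^2\theta-o(1)$ by Definition 1. Let $\sigma\to0$. □

When the vectors have bounded dimension, the lemma can be made algorithmic by merging similar vertices, as in [23].

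**Lemma 6** *For every $\delta>0$ there is $\eta>0$ such that the following holds for each fixed $d$. Given an $\eta$-solution in $\mathbb R^d$ with $n\ge1/\eta$, one can find in $O(n+|E|)$ operations a $k$-section that has value at least $\alpha\theta-\delta$ with probability at least $9/10$.*

*Proof* It suffices to obtain the value $\alpha\theta-O(\delta)$, with an implied constant depending only on $k$.

If $\|v_i\|^2>2$, replace $v_i$ by zero. Such tuples have $\|v_i\|^2\le2\Delta_i$. In all other tuples, round each coordinate towards zero to a multiple of $\sqrt{\eta/(kd)}$. By (6) the result is an $O(\sqrt\eta)$-solution, where the constant does not depend on $d$. Vertices with equal tuples form classes $V_1,\dots,V_q$, and $q$ is bounded in terms of $k$, $d$ and $\eta$. Let $l(i)$ be the class of $i$. For probability vectors $p_1,\dots,p_q\in\mathbb R^k$ put

$$\Phi(p)=\sum_{ij\in E}w_{ij}\,p_{l(i)}^TF_{ij}\,p_{l(j)}.$$

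For the analysis only, form a larger instance. Replace $V_l$ by a set $V_l'$ of $\lceil1/\delta\rceil|V_l|$ vertices with the same tuple. Spread the weight of each edge $ij$ evenly over the pairs of distinct vertices in $V'_{l(i)}\times V'_{l(j)}$. The defect and the ratio $\|C\|/n$ are unchanged. By Lemma 5, for small $\eta$ the larger instance has a $k$-section of value at least $\alpha\theta-\delta$. Let $p_l$ list the proportions in which it divides $V'_l$. Two independent vertices of a class coincide with probability at most $\delta$, so

$$\Phi(p)\ge\alpha\theta-2\delta,\qquad\frac1n\sum_l|V_l|p_l=\frac ek .$$

The algorithm computes the coefficients of $\Phi$ in linear time. It lets each $p_l$ range over a fixed $\delta$-net of the simplex in the $\ell_1$ norm, and maximizes $\Phi$ subject to $\|\frac1n\sum_l|V_l|p_l-e/k\|_1\le\delta$. This takes constant time and gives $\Phi(p)\ge\alpha\theta-4\delta$.

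Place each vertex $i$ independently according to $p_{l(i)}$. The expected value is $\Phi(p)$. From each part that is too large, remove a uniformly random set of surplus vertices, and use these to fill the other parts. Given the part sizes $n_a$, a vertex moves with probability at most $\sum_a|n_a-m|/m$. The expected loss is therefore at most $2k(\delta+\sqrt{k/n})$, which is $O(\delta)$ for small $\eta$.

The value lies in $[0,1]$, so it is at least its mean minus $\delta$ with probability at least $\delta$. Repeat the placement $O(1/\delta)$ times and keep the best outcome. □

## 6 A nearly linear time algorithm

We now carry out the descent of Sect. 3 without solving any SDP exactly. The matrix $Z_c$ is replaced by the list of directions in which the constraint on $Q_c$ was found to be violated. We use the regret bound for matrix multiplicative weights.

**Theorem 4** (Arora and Kale [4]) *Let $M_1,\dots,M_T\in\mathbb S^N$ have norm at most $L$, and let $0<\gamma\le1/2$. Put $A_t=\frac\gamma L\sum_{s<t}M_s$ and $P_t=\exp(-A_t)/\operatorname{trace}\exp(-A_t)$. Then every $P\succeq0$ of trace one satisfies*

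$$\sum_{t=1}^T\langle M_t,P_t-P\rangle\le L\Big(\gamma T+\frac{\ln N}\gamma\Big).$$

### 6.1 One phase

Fix $\eta\in(0,1)$, and put

$$N=kn+1,\qquad\beta=\eta/4,\qquad\gamma=\beta/(32L),\qquad T=\lceil\gamma^{-2}\ln N\rceil.$$

Let $d$ be a constant to be chosen below. Let $\varphi$ be a Taylor polynomial of degree $O(\log n)$ that approximates $\exp(-\xi/2)$ on $|\xi|\le\gamma T$ with relative error at most $1/n$. For $c\in\mathbb R^{kn}$ write

$$Q_c(Y)=\begin{pmatrix}-c&I\end{pmatrix}Y\begin{pmatrix}-c&I\end{pmatrix}^T.$$

A *phase* starts from a centre with $\|c\|\le1$ and performs the following steps for $t=1,\dots,T$, with $A_t$ as in Theorem 4.

1. Draw an $N\times d$ matrix $R$ of independent uniform signs. Put $U_t=\sqrt2\,\varphi(A_t)R/\|\varphi(A_t)R\|_F$ and $\hat Y_t=U_tU_t^T$.
2. If $D(\hat Y_t)>\beta$, let $M_t$ be the subgradient of Lemma 4 at $\hat Y_t$, and put $y_t=0$.
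3. Otherwise find a unit vector $y_t$ with $y_t^TQ_c(\hat Y_t)y_t\ge\frac12\|Q_c(\hat Y_t)\|$. If the left side is at most $\beta$, stop and return $U_t$. If not, let $M_t$ be the matrix of rank one defined by $\langle M_t,Y\rangle=y_t^TQ_c(Y)y_t$.

If the phase does not stop, choose $t\in\{1,\dots,T\}$ and a sign uniformly at random. The next centre is the projection of $c\pm\sqrt{\beta/2}\,y_t$ onto the unit ball.

In step 3 we have $\|M_t\|_F=1+\langle y_t,c\rangle^2\le2$. So $\|M_t\|\le L$ and $\|A_t\|\le\gamma T$ throughout.

**Lemma 7** *For every $\eta\in(0,1)$ there are $d$ and $n_0$ such that the following holds for $n\ge n_0$. Start from $c=0$ and run at most $\lfloor2/\beta\rfloor+1$ phases. This takes $O((|E|+n\log n)\log^2n)$ operations, and any output gives an $\eta$-solution in $\mathbb R^d$. If $\theta\le\mathrm{OPT}$, there is an output with probability at least $(\beta/40)^{2/\beta+1}$.*

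*Proof* *Running time.* The matrix $A_t$ is the sum of a matrix with $O(n+|E|)$ nonzero entries and at most $T=O(\log n)$ matrices of rank one. Multiplying it by a vector takes $O(|E|+n\log n)$ operations, and step 1 needs $O(\log n)$ such products. Step 2 reads only $O(n+|E|)$ entries of $\hat Y_t$. In step 3 the matrix $Q_c(\hat Y_t)$ is given in factored form with rank at most $d$. Finding $y_t$ therefore reduces, in $O(n)$ operations, to a problem of constant size.

*The output.* Write the rows of $U_t$ as $v_0$ and $\sqrt{\pi_i}v_{ia}$. The defect is at most $\beta$. Also $Q_c(\hat Y_t)\preceq2\beta I$, and this is the Gram matrix of the vectors $\sqrt{\pi_i}v_{ia}-c_{ia}v_0$. Projection onto $v_0^\perp$ can only decrease a Gram matrix. Since $\pi_i\ge1/(2n)$, we get $\|C\|\le4\beta n=\eta n$.

*The error from step 1.* Put

$$Y_t=2P_t,\qquad Y'=\frac{2\varphi(A_t)^2}{\operatorname{trace}\varphi(A_t)^2},\qquad\tilde Y=\frac1d(Y')^{1/2}RR^T(Y')^{1/2}.$$

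Then $\|Y'-Y_t\|_*=O(1/n)$ and $\hat Y_t=2\tilde Y/\operatorname{trace}\tilde Y$. Conditionally on the earlier steps, $\tilde Y_{pq}$ has mean $Y'_{pq}$ and variance at most $2Y'_{pp}Y'_{qq}/d$. Recall that $\operatorname{trace}Y'=2$ and $\|G\|\le5k$. It follows that each of

$$|\operatorname{trace}\tilde Y-2|,\qquad\langle G,|\tilde Y-Y'|\rangle,\qquad\|\tilde Y-Y'\|_F$$

has expectation $O(d^{-1/2})$. Although $M_t$ depends on $R$, we always have

$$|\langle M_t,\hat Y_t-Y_t\rangle|\le L|\operatorname{trace}\tilde Y-2|+4\langle G,|\tilde Y-Y'|\rangle+2\|\tilde Y-Y'\|_F+L\|Y'-Y_t\|_* .$$

Choose $d$ and $n_0$ so that the right side has expectation at most $\beta/80$. By Markov's inequality, with probability at least $9/10$ the errors of one phase sum to at most $T\beta/8$. Call such a phase *accurate*.

*Progress.* Let $\theta\le\mathrm{OPT}$. Let $z$ be the incidence vector of an optimal $k$-section, with block $i$ multiplied by $\sqrt{\pi_i}$. Then $\|z\|=1$, and $Y^*=\binom1z\binom1z^T$ has trace $2$ and defect zero.

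Consider an accurate phase that does not stop. Theorem 4 gives

$$\frac1T\sum_t\langle M_t,\hat Y_t-Y^*\rangle\le4L\gamma+\frac\beta8=\frac\beta4.\tag{7}$$

On the other hand, every $t$ satisfies

$$\langle M_t,\hat Y_t-Y^*\rangle>\beta-\langle y_t,z-c\rangle^2.\tag{8}$$

In step 2 this is the subgradient inequality. In step 3 it follows from $Q_c(Y^*)=(z-c)(z-c)^T$.

By (7) and (8), the numbers $\langle y_t,z-c\rangle^2$ have average at least $3\beta/4$. None exceeds $4$, so at least a fraction $\beta/16$ of them are at least $\beta/2$. For such a $t$ and the correct sign, the update decreases $\|z-c\|^2$ by at least $\beta/2$. The projection onto the unit ball does not increase it.

Thus, whatever happened before, a phase either stops or makes this progress with probability at least $\frac9{10}\cdot\frac\beta{32}\ge\frac\beta{40}$. Initially $\|z-c\|^2=1$, so progress cannot be made in all $\lfloor2/\beta\rfloor+1$ phases. □

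### 6.2 The main result

**Theorem 5** *Fix $k\ge2$, the set $\mathcal F$ and $\delta>0$. There is a randomized algorithm that takes an instance with nonnegative weights, uses*

$$O(|E|+n\log^3n)$$

*operations, and with probability at least $2/3$ returns a $k$-section of value at least $(\alpha-\delta)\mathrm{OPT}$. In particular, maximum bisection can be approximated within $0.8776-\delta$ in this time.*

*Proof* If $n$ is below a suitable constant, enumerate all $k$-sections. Otherwise scale the weights to sum to one. A uniformly random $k$-section sends two given vertices to any given pair of parts with probability at least $1/(2k^2)$. So $\mathrm{OPT}$ is bounded below by a positive constant that depends only on $\mathcal F$. After rescaling $\delta$, it suffices to reach the value $\alpha\,\mathrm{OPT}-4\delta$.

Draw $\lceil n\ln k/\delta^2\rceil$ edges independently according to their weights, and give them equal weights summing to one. This takes $O(|E|+n\log n)$ operations. By Hoeffding's inequality and a union bound, with probability at least $1-2k^{-n}$ no partition changes its value by more than $\delta$. Let $\mathrm{OPT}'$ be the optimum of the sampled instance, which has $O(n)$ edges.

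Take $\eta$ from Lemma 6 and $d$ from Lemma 7. For each multiple $\theta$ of $\delta$ in $[0,1]$, run the procedure of Lemma 7 on the sampled instance. Repeat it a constant number of times, so that it succeeds with probability at least $9/10$ whenever $\theta\le\mathrm{OPT}'$. Round all outputs by Lemma 6, and return the $k$-section that is best for the sampled instance. This takes $O(n\log^3n)$ operations.

One of the targets lies in $(\mathrm{OPT}'-\delta,\mathrm{OPT}']$. So with probability at least $2/3$ the sample is accurate and the result has sampled value at least $\alpha(\mathrm{OPT}'-\delta)-\delta$. Its true value is then at least $\alpha\,\mathrm{OPT}-4\delta$. □

The algorithm contains no rounding scheme specific to the problem. Any better lower bound on $\alpha$ therefore improves its guarantee without changing the algorithm.

## 7 Conclusion

For maximum $k$-section with fixed $k$, the uncorrelated solutions that were obtained from the Lasserre hierarchy can be obtained from a bounded number of small semidefinite programs. Their approximation ratio can be approached in nearly linear time. The branching is on the location of the whole solution, in directions supplied by the dual. Proposition 1 shows that fixing individual vertices in the basic relaxation does not have the same effect.

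We have made no numerical experiments, and the constants in Lemmas 6 and 7 are far from practical. It would be interesting to know how much of the tree in Sect. 3 must be explored on typical instances. The exact value of $\alpha$ remains unknown, even for $k=2$.
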